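# A Spectral Container Method for Spread SAT: Containers Cluster around Few Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Lin, Ma and Zhang showed that the satisfying assignments of an $n$-variable $(\lambda,p)_k$-structure are covered by $2^{O(p\log(1/p)n)}$ almost independent containers. We strengthen their theorem, for fixed $k,\lambda$ and small $p$. For any fixed $\gamma>0$, the containers can be chosen so that each lies, apart from $\gamma n$ literals, in one of only $2^{p^{\kappa}\operatorname{polylog}(1/p)n}$ almost independent sets, which we call *cores*. Here $\kappa=k$ for $k\le4$ and $\kappa=2k/(k-2)$ for $k\ge4$. The cores can be listed deterministically within the same bound, up to a polynomial factor.

For $\lambda\ge2k$, the best exponent of $p$ for exact covering is $k/(k-1)$, which is smaller than $\kappa$ whenever $k\ge3$. For such $\lambda$ and small $\gamma$, the exponent $\kappa$ is optimal when $k\le4$. The cores come from a theorem for arbitrary clause weights which, for even $k\ge4$, needs the usual codegree conditions only for sets of size at most $k/2$.

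## 1 Introduction

The Boolean Satisfiability Problem (SAT) is to decide whether a CNF formula has a satisfying assignment. When the clauses are evenly distributed, all solutions lie in a small number of subcubes. Zamir [Z] used this to accelerate $k$-SAT algorithms. Han, Lin, Ma and Zhang [HLMZ] gave a quantitative version that allows clauses of different sizes. This paper asks how many essentially different subcubes are needed.

Throughout, formulas are nonempty and subsumption-free, and have no empty clause. The width bound $k$ is fixed, numerical inputs are rational, and $O^*$ hides factors polynomial in the input length.

### 1.1 Hypergraph Containers and SAT

Let $\varphi$ have $n$ variables and clauses of size at most $k$. Its hypergraph $\mathcal H_\varphi$ has the set $V$ of all $2n$ literals as its vertex set. Each clause contributes the edge formed by the negations of its literals. Thus an assignment $\alpha$ satisfies $\varphi$ exactly when its set $I_\alpha$ of true literals is independent.

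Give the edges positive weights. Let $w(X)$ be the total weight of edges inside $X\subseteq V$, and put $W=w(V)$ and $\bar w=W/(2n)$. Let $\Delta_j$ be the largest total weight of edges containing a given $j$-set. Following [HLMZ], $\varphi$ is a *$(\lambda,p)_k$-structure* if the weights $p^{|E|}$ satisfy
$$\bar w\ge p,\qquad \Delta_1\le\lambda\bar w,\qquad \Delta_2\le\lambda p^k\bar w.$$

Call $X$ *$\delta$-admissible* if it contains a literal of every variable and $w(X)\le\delta W$. Such a set describes a subcube of dimension $|X|-n$ in which every assignment violates weight at most $\delta W$. Write $H$ for binary entropy.

**Theorem 1.1** ([HLMZ, Theorem 1.2]). *Let $k,\lambda>1$ and $0<\delta<1/4$, and let $p$ be small enough. For a $(\lambda,p)_k$-structure, one can list in time $O^*(2^{2H(2k^2p/\delta)n})$ at most $2^{2H(2k^2p/\delta)n}$ sets that cover all satisfying assignments. Each is $\delta$-admissible and has size at most $(2-1/\lambda)n$.*

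This belongs to the container method of Balogh, Morris and Samotij [BMS] and Saxton and Thomason [ST], and uses the algorithm of Campos and Samotij [CS]. Campos and Cheng [CC] have since improved the dependence on the uniformity. All these results cover every independent set exactly, so none can pass the exponent $p^{k/(k-1)}$ (Theorem 1.4).

### 1.2 A Container Theorem with Cores

Our main result shows that, up to small errors, far fewer sets suffice. Put
$$\kappa=k\quad(k\le4),\qquad \kappa=\frac{2k}{k-2}\quad(k\ge4).$$

**Theorem 1.2.** *Let $k\ge2$, $\lambda>1$ and $0<\gamma,\delta<1/4$. There are $A=A(k)$ and constants $B,p'>0$ depending on $k,\lambda,\gamma,\delta$ such that the following holds for $0<p<p'$. Every $(\lambda,p)_k$-structure on $n$ variables has families $\mathcal C$ (containers) and $\mathcal K$ (cores) of subsets of $V$ with these properties.*

1. *For every satisfying assignment $\alpha$, some $C\in\mathcal C$ contains $I_\alpha$.*
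2. *$|\mathcal C|\le 2^{Bp^{k/(k-1)}\log(1/p)\,n}$.*
3. *All members of $\mathcal C\cup\mathcal K$ are $\delta$-admissible.*
4. *All members of $\mathcal C\cup\mathcal K$ have size at most $(2-2(1-\delta)/\lambda)n$.*
5. *Every $C\in\mathcal C$ satisfies $|C\setminus K|\le\gamma n$ for some $K\in\mathcal K$, and*
$$|\mathcal K|\le2^{Bp^{\kappa}\log^A(1/p)\,n}.$$

*Each family can be listed deterministically in time $O^*$ of its stated size bound.*

Ignoring logarithms, the exponents of $p$ compare as follows. Larger exponents mean smaller families.

| | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|
| Theorem 1.1 | $1$ | $1$ | $1$ |
| Best possible for exact covering ($\lambda\ge 2k$) | $3/2$ | $4/3$ | $k/(k-1)$ |
| Cores | $3$ | $4$ | $2k/(k-2)$ |

Parts (1)–(4) already sharpen Theorem 1.1, but they only require running the known algorithm with a better parameter. The new content is part (5). It follows from a result that allows arbitrary weights and needs no bound on $\Delta_1$.

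For $k\ge4$, call a weighted formula of width at most $k$ *$(\tau,k)$-spread* if
$$\Delta_j\le\tau^{j-1}\bar w\quad(2\le j<\lfloor k/2\rfloor),\qquad \Delta_{\lfloor k/2\rfloor}\le\tau^{k/2-1}\bar w.$$

**Theorem 1.3.** *For every $k\ge4$ there is $A\ge1$ such that the following holds. Let $0<\gamma,\delta\le1/2$ and $1/(2n)\le\tau\le1$, and put*
$$L=\tau n\left(\frac{\ln(e/\tau)}{\gamma\delta}\right)^{A}.$$
*Given a $(\tau,k)$-spread formula, one can deterministically list, in time $O^*(2^L)$, a family $\mathcal K$ of at most $2^L$ sets, each $\delta$-admissible, such that every $(\gamma\delta)^A$-admissible set $I$ satisfies $|I\setminus K|\le\gamma n$ for some $K\in\mathcal K$.*

In particular, this applies to $I_\alpha$ for every satisfying assignment $\alpha$.

To obtain $2^{O(\tau\log(1/\tau)n)}$ exact containers, the classical theorems assume $\Delta_j=O(\tau^{j-1}\bar w)$ for all $j\le k$. For even $k$, Theorem 1.3 uses only $2\le j\le k/2$. For example, take a 4-CNF with $\Omega(n^2)$ clauses in which each pair of literals occurs in $O(1)$ clauses. The classical bound is $\exp(\tilde O(n^{2/3}))$ containers. For fixed $\gamma,\delta$, Theorem 1.3 gives quasi-polynomially many cores.

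### 1.3 Optimality

**Theorem 1.4.** *For every $k\ge2$ there is $c>0$ such that, for $0<p\le1/(2k)$ and $0\le\gamma\le c$, there are $(2k,p)_k$-structures with arbitrarily large $n$ and the following properties.*

1. *Suppose that every $X\in\mathcal F$ has $w(X)\le W/2$, and that every satisfying assignment has $|I_\alpha\setminus X|\le\gamma n$ for some $X\in\mathcal F$. Then*
$$\log_2|\mathcal F|\ge cn\min\{p^{k/(k-1)},\,p^k\gamma^{2-k}\},$$
*where the second term is omitted if $\gamma=0$.*
2. *There are at least $2^{(1-1/k)n}$ satisfying assignments.*

So for $\lambda\ge2k$ the exponent in Theorem 1.2(2) is optimal. For small $\gamma$, so is the exponent in Theorem 1.2(5) when $k\le4$. For $k\ge3$ the exceptional literals cannot be removed. Part (2) shows that the coefficient $2/\lambda$ in the container size cannot be increased at $\lambda=2k$. The case $\gamma=0$ of part (1) is essentially the optimality argument of [ST].

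### 1.4 Approximation and Speedup

**Corollary 1.5.** *Under the assumptions of Theorem 1.3, one can in time $O^*(2^L)$ either certify unsatisfiability or find a subcube, of some dimension $f$, such that:*

- *every assignment in the subcube violates weight at most $\delta W$; and*
- *the formula has at most $2^{f+L+H(\gamma)n}$ satisfying assignments.*

For $(\lambda,p)_k$-structures this replaces $p\log(1/p)$ in the time exponent behind [HLMZ, Theorem 1.3] by $p^\kappa\operatorname{polylog}(1/p)$. With bounded pair codegrees, the resulting relation between density and time is, up to logarithms, the one known for refuting random formulas [RRS].

**Corollary 1.6.** *Let $k,\lambda\ge2$, $\beta>1$ and $\varepsilon>0$, and let $p$ be small enough in terms of these. Suppose SAT is solvable in time $O^*(\beta^n)$. Then a formula can be solved in time $O^*(\beta^{(1-2/\lambda+\varepsilon)n})$, given a subset of its clauses that forms a $(\lambda,p)_k$-structure on the same variables.*

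This doubles the saving in [HLMZ, Theorem 1.5]. Recent preprints [An, O] give $2^{o(n)}$-time algorithms for 3-SAT, so for fixed $p$ the main interest lies in the covering statements, which do not depend on the complexity of SAT.

### 1.5 Method, Related Work and Outline

A fingerprint of density $q$ reveals an edge at a vertex when it contains the other $k-1$ vertices. This happens with probability about $q^{k-1}$. We instead use two positions of an edge as the row and column of a matrix. The remaining positions are handled by a Kikuchi matrix, which needs only half of them to be sampled. The probability becomes $q^{k/2-1}$. Sampling the vector on which the matrix acts creates large noise, and the key step (Lemma 4.3) removes it with a long product of independent estimates.

The proof constructs a small net for degree vectors, an object familiar from the work of Chatterjee and Dembo [CD]. The closest bound we know is due to Briët and Gopi [BG], building on Kerenidis and de Wolf [KW]. For bounded codegrees and degrees of order $n$, it yields nets of logarithmic size $\tilde O(n^{1-1/\lfloor k/2\rfloor})$. We obtain $\tilde O(n^{1-2/(k-2)})$ for $k\ge4$. Lebedev [Le, Section 12] also approximates terms of an edge polynomial by short lists, for a different purpose.

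Several ingredients are borrowed:

- Kikuchi matrices come from [WEM]. Gluing two edges to handle odd arity is standard in refutation algorithms; see [GKM].
- Combining Kikuchi matrices with long chains is an idea of Kothari and Manohar [KM] for locally correctable codes. The exponent $1-2/(k-2)$ is known for binary linear $(k-1)$-query codes of that kind [AG, Li].
- Lemma 2.3 is a standard matrix multiplicative weights argument; compare [LRS, ACHKN].

Section 2 collects tools. Section 3 derives Theorem 1.2 and the corollaries from Theorem 1.3, which is proved in Section 4. Section 5 lists open questions. The appendix proves Theorem 1.4 and Lemma 2.3.

## 2 Preliminaries

### 2.1 Exact Containers

The next statement is the output of the algorithm of [CS] as analysed in [HLMZ, Lemmas 4.1, 4.2, 4.5 and 4.6], with their parameter $\delta$ set to $1/5$. It uses no spread assumption.

**Lemma 2.1.** *Let $\varphi$ have width at most $k$, and let $0<q<1/(20k^2)$. In time $O^*(2^{2H(10k^2q)n})$ one can list at most $2^{2H(10k^2q)n}$ sets $C$ that cover all satisfying assignments. Each $C$ contains a literal of every variable. For each $C$ there is a hypergraph $\mathcal G$, with edge sizes in $[2,k]$, such that every edge inside $C$ contains an edge of $\mathcal G$, and $\sum_{E\in\mathcal G}q^{|E|}\le qn$.*

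### 2.2 Arrays and Degree Vectors

An *$s$-array* is a function $t:[N]^s\to\mathbb Q_{\ge0}$. Its $s$ positions are called *slots*. For $J\subseteq[s]$ put
$$\Delta_J(t)=\max_{z\in[N]^J}\sum_{e:\,e_J=z}t(e),\qquad D_j(t)=\max_{|J|=j}\Delta_J(t).$$
For $s\ge4$, the array is *$\tau$-flat* if $D_j\le\tau^{j-1}$ for $1\le j<\lfloor s/2\rfloor$ and $D_{\lfloor s/2\rfloor}\le\tau^{s/2-1}$.

A *degree vector* of $t$ is a vector $g$ of the form
$$g_v=\sum_{e:\,e_1=v}t(e)\prod_{j=2}^s y_j(e_j),\qquad y_2,\dots,y_s\in[-1,1]^N.$$
An *$\varepsilon$-net* for $t$ is a list of vectors such that every degree vector is within $\ell_1$-distance $\varepsilon N$ of one of them.

### 2.3 Matrix Tools

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A random square matrix $X$ is a *$\sigma$-estimate* of $M$ if $\mathbb EX=M$ and, for all $z$,
$$\mathbb E\|(X-M)z\|^2\le\sigma\|z\|^2,\qquad \mathbb E\|(X-M)^{\mathsf T}z\|^2\le\sigma\|z\|^2.$$

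**Lemma 2.2.** *Let $X_1,X_2$ be independent, where $X_i$ is a $\sigma_i$-estimate of $M_i$ and $\|M_i\|\le1$. Then $X_1X_2$ is a $((1+\sigma_1)(1+\sigma_2)-1)$-estimate of $M_1M_2$.*

*Proof.* The error on $z$ is $(X_1-M_1)X_2z+M_1(X_2-M_2)z$. The two terms have expected inner product zero. Their expected squared norms are at most $\sigma_1(1+\sigma_2)\|z\|^2$ and $\sigma_2\|z\|^2$. The same argument applies to the transpose. ∎

**Lemma 2.3.** *Let $G_1,\dots,G_N$ be symmetric $d\times d$ matrices, let $0<\varepsilon\le1$, and let $T\ge4\varepsilon^{-2}\ln d$ be an integer. There is a list of at most $\binom{2N+T}{T}$ vectors with the following property. If $g\in[-1,1]^N$ and some unit vector $\Psi$ satisfies*
$$\sum_v\|G_v\Psi-g_v\Psi\|^2\le9\varepsilon^2N,$$
*then a listed vector is within $\ell_1$-distance $5\varepsilon N$ of $g$. Each listed vector is computable in time polynomial in $T$ and the input length.*

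## 3 From Theorem 1.3 to the Other Main Results

### 3.1 Containers and Cores

*Proof of Theorem 1.2.* If $\varphi$ has two complementary unit clauses, take both families empty. Otherwise the unit clauses have total weight at most $pn\le W/2$. Hence $\binom{2n}2\Delta_2\ge W/2$, which gives $\Delta_2\ge\bar w/(2n)$. So $\eta:=\lambda p^k$ is at least $1/(2n)$, and $\eta\le1$ for small $p$.

Put $k'=\max\{k,4\}$ and $\tau=\eta^{2/(k'-2)}$. Then $1/(2n)\le\tau\le1$ and $\tau=\Theta(p^\kappa)$. For all $j\ge2$ we have $\Delta_j\le\Delta_2\le\tau^{k'/2-1}\bar w$, so $\varphi$ is $(\tau,k')$-spread. Let $\mathcal K$ be given by Theorem 1.3, and put $\delta_0=(\gamma\delta)^A\le\delta$.

Let $\mathcal C$ be given by Lemma 2.1 with $q=(\eta/\delta_0)^{1/(k-1)}$, which is allowed for small $p$. (The algorithm rounds $\tau$ and $q$ up to nearby rationals.) Since $q=\Theta(p^{k/(k-1)})$, parts (1) and (2) hold. Each $C\in\mathcal C$ satisfies
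$$w(C)\le|\mathcal G|\,\Delta_2\le q^{1-k}n\cdot\frac{\eta W}{2n}\le\delta_0W.$$
Thus $C$ is $\delta_0$-admissible, and Theorem 1.3 gives (3) and (5).

Finally, let $X$ be $\delta$-admissible. The edges meeting $V\setminus X$ have weight at least $(1-\delta)W$ and at most $(2n-|X|)\lambda W/(2n)$. This gives (4). ∎

### 3.2 The Algorithmic Consequences

*Proof of Corollary 1.5.* If $\mathcal K$ is empty, the formula is unsatisfiable. Otherwise output the subcube of a largest core. Every satisfying assignment is within Hamming distance $\gamma n$ of the subcube of some core. There are at most $2^L2^f2^{H(\gamma)n}$ such assignments. ∎

*Proof of Corollary 1.6.* Apply Theorem 1.2 to the given clauses, with $\gamma=1/5$ and $\delta=\min\{1/5,\varepsilon/2\}$. For small $p$, the bound in part (2) is at most $\beta^{\varepsilon n/2}$. Each container leaves at most $(1-2/\lambda+\varepsilon/2)n$ variables free. Run the SAT algorithm on the restriction of the full formula to each container. ∎

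## 4 Proof of Theorem 1.3

The main work is the following proposition.

**Proposition 4.1.** *Let $s\ge4$, $1/N\le\tau\le1$ and $0<\varepsilon\le1/2$, and put $\Lambda=\ln(e/\tau)/\varepsilon$. Every $\tau$-flat $s$-array has an $\varepsilon$-net of size at most $\exp(\tau N\Lambda^{O(1)})$. It can be computed deterministically in time $O^*(\exp(\tau N\Lambda^{O(1)}))$.*

Implicit constants in this section depend only on the number of slots. Since $\Lambda\ge2$ and $\tau N\ge1$, constant factors can be absorbed into $\Lambda^{O(1)}$.

Call a $(2a+2)$-array, with $a\ge1$, *$\tau$-split* if the slots other than $1,2$ can be divided into sets $J^+,J^-$ of size $a$ so that
$$\Delta_{\{1,2\}}\le\tau,\qquad \Delta_{\{i\}\cup J}\le\tau^{|J|}\quad\text{for } i\in\{1,2\}\text{ and }J\subseteq J^+\text{ or }J\subseteq J^-.\tag{1}$$
The empty set $J$ is included. A flat array with an even number of slots is split. Sections 4.1–4.3 prove the conclusion of Proposition 4.1 for all split arrays, and Section 4.4 deduces the odd case.

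### 4.1 Estimates from Kikuchi Matrices

Let $t$ be $\tau$-split. For sign vectors $y=(y_3,\dots,y_{2a+2})$, write $y^e=\prod_{j\ge3}y_j(e_j)$ and define
$$M_{vu}=\sum_{e:\,e_1=v,\ e_2=u}t(e)y^e.$$
The absolute row and column sums of $M$ are at most $1$, and its entries are at most $\tau$ in absolute value. Hence
$$\|M\|\le1,\qquad\|M\|_F^2\le\tau N.\tag{2}$$

The next lemma encodes an estimate of $M$ by symmetric matrices that do not depend on $y$.

**Lemma 4.2.** *There is $c_1=c_1(a)$ such that the following holds whenever $4c_1\tau\le\sigma\le1$. One can construct a set $\Omega$ with $\ln|\Omega|=O(\tau N\sigma^{-1}\ln(e/\tau))$, and symmetric matrices $\Gamma_{vu}$ $(v,u\in[N])$ indexed by $\Omega$, with the following property. For every $y$ there are $\psi\in\{\pm1\}^\Omega$ and $N\times N$ matrices $X(S)$, $S\in\Omega$, such that*
$$(\Gamma_{vu}\psi)(S)=X(S)_{vu}\,\psi(S),\tag{3}$$
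*and $X(S)$ is a $\sigma$-estimate of $M$ when $S$ is uniform in $\Omega$.*

*Proof.* Let $U=(J^+\cup J^-)\times[N]$ and $\nu=|U|$. Put $\ell=\lceil c_1\tau\nu/\sigma\rceil$ and $\rho=\ell/\nu$. For $c_1\ge4a$ we have $4a\le\ell\le\nu/2$ and $\tau\le\rho\le2c_1\tau/\sigma$. Let $\Omega$ consist of all $\ell$-subsets of $U$. Then $\ln|\Omega|\le\ell\ln(e/\rho)$, as required.

For a tuple $e$, put $e^\pm=\{(j,e_j):j\in J^\pm\}$. The probability $\pi$ that $e^+\subseteq S$ and $e^-\cap S=\emptyset$ does not depend on $e$. Let $\chi_e(S)$ be the indicator of this event divided by $\pi$. Define $\chi'_e$ in the same way with $e^+$ and $e^-$ exchanged. Both have mean $1$.

Let $\Gamma_e(S,S')=1/(2\pi)$ if $\{S\setminus S',S'\setminus S\}=\{e^+,e^-\}$, and let it be $0$ otherwise. This matrix is symmetric. Set
$$\Gamma_{vu}=\sum_{e_1=v,\,e_2=u}t(e)\Gamma_e,\qquad \psi(S)=\prod_{(j,i)\in S}y_j(i).$$
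Whenever $\Gamma_e(S,S')\ne0$, we have $\psi(S')=y^e\psi(S)$. So (3) holds with
$$X(S)_{vu}=\sum_{e_1=v,\,e_2=u}t(e)y^e\,\frac{\chi_e(S)+\chi_e'(S)}2,$$
and $\mathbb EX=M$.

It remains to bound the variance. Suppose $e$ and $f$ agree in exactly $i$ slots of $J^+$ and $j$ slots of $J^-$. Using falling factorials,
$$\mathbb E\chi_e\chi_f=\pi^{-2}\,\frac{(\ell)_{2a-i}(\nu-\ell)_{2a-j}}{(\nu)_{4a-i-j}}=\bigl(1+O(1/\ell)\bigr)\rho^{-i}(1-\rho)^{-j}.$$
Hence, for some $c_0=c_0(a)$,
$$|\operatorname{Cov}(\chi_e,\chi_f)|\le c_0\Bigl(\frac1\ell+\sum_J\rho^{-|J|}\mathbf 1[e_J=f_J]\Bigr),$$
where $J$ runs over the nonempty subsets of $J^+$ and of $J^-$. Note that $1/\ell\le\tau/\rho\le1$. By (1), every $e$ satisfies
$$\sum_{f:\,f_1=e_1}t(f)|\operatorname{Cov}(\chi_e,\chi_f)|\le c_02^{a+1}\tau/\rho\le\sigma,$$
provided $c_1\ge c_02^{a+1}$. Expanding the variance and using $|z_{e_2}z_{f_2}|\le(z_{e_2}^2+z_{f_2}^2)/2$, we get
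$$\sum_v\operatorname{Var}\Bigl(\sum_{e_1=v}t(e)y^e\chi_ez_{e_2}\Bigr)\le\sigma\sum_et(e)z_{e_2}^2\le\sigma\|z\|^2.$$
The same holds for $\chi'$, and by convexity for the average of $\chi$ and $\chi'$. Exchanging slots $1$ and $2$ gives the bound for the transpose. ∎

### 4.2 Recovering a Degree Vector from a Sparse Vector

Set
$$r=\lceil\ln(e/\tau)\rceil,\quad m=\lceil r/\varepsilon^2\rceil,\quad R=2mr,\quad\sigma=\frac{\varepsilon^2}{2R},\quad\theta=\frac{4m\tau}{\varepsilon^2}.\tag{4}$$
Given matrices $X_1,\dots,X_R$, define, with products taken in increasing order,
$$Y_j=\mathrm{Id}-\prod_{i=(j-1)m+1}^{jm}\bigl(\mathrm{Id}-X_{2i-1}X_{2i}^{\mathsf T}\bigr),\qquad Z=Y_1\cdots Y_r.\tag{5}$$

**Lemma 4.3.** *Suppose $\theta\le1$, $M$ satisfies (2), and $g=My_2\in[-1,1]^N$ with $\|y_2\|^2\le N$. Let $X_1,\dots,X_R$ be independent $\sigma$-estimates of $M$. Then there is $h\in\{0,\pm1/\theta\}^N$, with at most $3\theta N$ nonzero entries, such that*
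$$\mathbb E\|Zh-g\|^2\le9\varepsilon^2N.$$

*Proof.* Put $Q=MM^{\mathsf T}$ and $P=\mathrm{Id}-(\mathrm{Id}-Q)^m$. Both have spectrum in $[0,1]$. Since $(1+\sigma)^R-1\le\varepsilon^2$, Lemma 2.2 shows that each $Y_i\cdots Y_j$ is an $\varepsilon^2$-estimate of $P^{j-i+1}$.

We first show that $Z$ nearly fixes $g$. For $q\in[0,1]$,
$$q\bigl(1-(1-(1-q)^m)^r\bigr)^2\le rq(1-q)^m\le r/m\le\varepsilon^2.$$
Thus $\|(\mathrm{Id}-P^r)M\|\le\varepsilon$, and
$$\mathbb E\|Zg-g\|^2=\|P^rg-g\|^2+\mathbb E\|(Z-P^r)g\|^2\le2\varepsilon^2N.\tag{6}$$

Next we show that $Z$ has small Frobenius norm. We have $\|P\|_F^2\le\operatorname{tr}P\le m\operatorname{tr}Q\le m\tau N$. Let $f_j=\mathbb E\|Y_j\cdots Y_r\|_F^2$, with $f_{r+1}=N$. Writing $Z'=Y_{j+1}\cdots Y_r$ and using independence,
$$f_j=\mathbb E\|Z'^{\mathsf T}P\|_F^2+\mathbb E\|(Y_j-P)Z'\|_F^2\le(1+\varepsilon^2)\|P\|_F^2+\varepsilon^2f_{j+1}.$$
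Here both terms were bounded column by column. So $f_j\le2m\tau N+f_{j+1}/4$, and
$$\mathbb E\|Z\|_F^2\le3m\tau N+4^{-r}N\le4m\tau N.\tag{7}$$

Finally, choose $h$ at random, independently of $Z$. Its coordinates are independent, and $h_u$ equals $\operatorname{sgn}(g_u)/\theta$ with probability $\theta|g_u|$ and $0$ otherwise. Then $\mathbb Eh=g$ and $\operatorname{Var}h_u\le1/\theta$. By (6) and (7),
$$\mathbb E_{h,Z}\|Zh-g\|^2\le2\varepsilon^2N+\theta^{-1}\mathbb E\|Z\|_F^2\le3\varepsilon^2N.$$
The expected support size of $h$ is at most $\theta N$. By Markov's inequality, each of the two required properties fails with probability at most $1/3$. ∎

### 4.3 The Net for Split Arrays

The numbers $R$, $1/\sigma$ and $\theta/\tau$ in (4) are at most $\Lambda^{O(1)}$. Choose a constant $A_0$ so large that $\tau\le\Lambda^{-A_0}$ implies
$$(2a+2)\tau\le\varepsilon^2,\qquad\theta\le1/3,\qquad4c_1\tau\le\sigma.$$
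If $\tau>\Lambda^{-A_0}$, the grid $(\varepsilon\mathbb Z\cap[-1,1])^N$ is a small enough net. Otherwise we use the following algorithm.

**Algorithm 1.** *Input:* a $\tau$-split array $t$ and an accuracy $\varepsilon$.

1. Construct $\Omega$ and the matrices $\Gamma_{vu}$ of Lemma 4.2.
2. For each $h\in\{0,\pm1/\theta\}^N$ with at most $3\theta N$ nonzero entries, do the following.
   - Using (5), expand each $(Zh)_v$ as a polynomial in the entries of $X_1,\dots,X_R$. Every monomial contains at most one entry of each $X_i$.
   - Replace each monomial by an $R$-fold tensor product. Its $i$th factor is $\Gamma_{uu'}$ if the monomial contains $(X_i)_{uu'}$, and is the identity if it contains no entry of $X_i$. Call the resulting matrix $G_v$.
   - Output the list of Lemma 2.3 for $G_1,\dots,G_N$.

Each $G_v$ is a linear combination of tensor products of symmetric matrices, so it is symmetric.

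*Correctness.* First let $g$ be a degree vector defined by sign vectors. Then $g=My_2\in[-1,1]^N$. Take $\psi$ and $X(S)$ from Lemma 4.2. Put $X_i=X(S_i)$ for independent uniform $S_1,\dots,S_R\in\Omega$, and take $h$ from Lemma 4.3. Let $\Psi=|\Omega|^{-R/2}\psi^{\otimes R}$. Applying (3) in each tensor factor gives
$$(G_v\Psi)(S_1,\dots,S_R)=(Zh)_v\,\Psi(S_1,\dots,S_R).$$
All entries of the unit vector $\Psi$ have the same absolute value. Therefore
$$\sum_v\|G_v\Psi-g_v\Psi\|^2=\mathbb E\|Zh-g\|^2\le9\varepsilon^2N.$$
By Lemma 2.3, some output is within $5\varepsilon N$ of $g$.

For a general degree vector $g$, round all entries of all $y_j$ independently to signs, preserving their means. The resulting degree vector $g'$ has mean $g$. Two terms of $g'_v$ are independent unless their tuples agree in some slot $j\ge2$. Hence
$$\operatorname{Var}g'_v\le\sum_{j\ge2}\Delta_{\{1\}}\Delta_{\{1,j\}}\le(2a+2)\tau\le\varepsilon^2.$$
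So some outcome has $\|g'-g\|_1\le\varepsilon N$. The output is therefore a $6\varepsilon$-net, and we run the algorithm with $\varepsilon/6$.

*Size and time.* There are $\exp(O(\theta N\ln(e/\theta)))$ choices of $h$. The matrices $G_v$ have order $d=|\Omega|^R$, so $\ln d\le\tau N\Lambda^{O(1)}$. They can be computed in time polynomial in $d$ and the input length by evaluating (5) with matrix-valued entries. In Lemma 2.3 we may take $\tau N\le T\le\tau N\Lambda^{O(1)}$, and then
$$\ln\binom{2N+T}{T}\le T\ln(3e/\tau)\le\tau N\Lambda^{O(1)}.$$
This proves the conclusion of Proposition 4.1 for split arrays, and so for even $s$.

### 4.4 An Odd Number of Slots

Let $t$ be $\tau$-flat with $s=2b+3$ and $b\ge1$. Glue two copies of $t$ along the last slot:
$$t^*(e,f)=\sum_ut(e,u)\,t(f,u),\qquad e,f\in[N]^{s-1}.$$

**Lemma 4.4.** *The array $t^*$ is $\tau$-split. Every degree vector of $t$ is within $\ell_1$-distance $3\varepsilon N/4$ of $\varepsilon^{-3}g^*$, for some degree vector $g^*$ of $t^*$.*

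*Proof.* Slots $1,2$ of $t^*$ are the first two slots of $e$. Give each of $J^+$ and $J^-$ exactly $b$ of the other slots of $e$, and $b+1$ slots of $f$.

Prescribe values in $i+1$ slots of $e$ and $j$ slots of $f$, where $0\le i\le b$ and $0\le j\le b+1$. To verify (1), it suffices to bound the resulting marginal by $\tau^{i+j}$. The marginal has the form $\sum_u\mu(u)\mu'(u)$, where
$$\sum_u\mu(u)\le D_{i+1},\quad\max_u\mu(u)\le D_{i+2},\quad\max_u\mu'(u)\le D_{j+1},$$
and $\sum_u\mu'(u)\le D_j$ if $j\ge1$. Flatness gives $D_{l+1}\le\tau^l$ for $l\le b$, and also $D_{b+1}\le\tau^{b+1/2}$. There are three cases.

- If $j\le b$, the marginal is at most $D_{i+1}D_{j+1}\le\tau^{i+j}$.
- If $j=b+1$ and $i<b$, it is at most $D_{i+2}D_{b+1}\le\tau^{i+1+b}$.
- If $j=b+1$ and $i=b$, it is at most $D_{b+1}D_{b+2}\le D_{b+1}^2\le\tau^{2b+1}$.

For the second assertion, write a degree vector of $t$ as $g=Fy_s$, where
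$$F_{vu}=\sum_{e_1=v,\,e_s=u}t(e)\prod_{1<j<s}y_j(e_j).$$
Since $D_1\le1$, both $F$ and $F^{\mathsf T}$ are contractions in $\ell_1$. Put $z=(FF^{\mathsf T}+\varepsilon^2\mathrm{Id})^{-1}Fy_s$. The singular value decomposition gives $\|z\|\le\sqrt N/(2\varepsilon)$. Hence
$$\|g-FF^{\mathsf T}z\|_1=\varepsilon^2\|z\|_1\le\varepsilon N/2.$$
Obtain $z'$ from $z$ by setting to zero all entries of absolute value greater than $\varepsilon^{-3}$. Then $\|z-z'\|_1\le\varepsilon^3\|z\|^2\le\varepsilon N/4$, so $\|g-FF^{\mathsf T}z'\|_1\le3\varepsilon N/4$. Finally, $FF^{\mathsf T}(\varepsilon^3z')$ is a degree vector of $t^*$, with $\varepsilon^3z'$ placed in the first slot of $f$. ∎

Take an $(\varepsilon^4/4)$-net for $t^*$ from Section 4.3 and multiply it by $\varepsilon^{-3}$. The result is an $\varepsilon$-net for $t$. This completes the proof of Proposition 4.1. ∎

### 4.5 From Nets to Cores

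Write $t(X_1,\dots,X_s)$ for the total weight of $X_1\times\dots\times X_s$, and put $t(X)=t(X,\dots,X)$.

**Lemma 4.5.** *Let $t$ be as in Proposition 4.1, let $0<\zeta\le1$, and put $\varepsilon=(\zeta/4)^{s+1}$. Within the size and time bounds of that proposition, one can list subsets of $[N]$ so that the following holds. For every $I'$ with $t(I')\le\varepsilon N$, some listed $K'$ satisfies*
$$t(K')\le\zeta N,\qquad|I'\setminus K'|\le s\zeta N.$$

*Proof.* Flatness is invariant under permuting slots, so we can compute an $\varepsilon$-net for the degree vectors in each slot. Put $\varepsilon_j=(\zeta/4)^{s+1-j}$. For every choice of vectors $\hat g^1,\dots,\hat g^s$ from these nets, list
$$K'=K_1\cap\dots\cap K_s,\qquad\text{where }K_j=\{v:\hat g^j_v\le\varepsilon_j/2\}.$$

Given $I'$, we choose the vectors in turn so that
$$t(K_1,\dots,K_j,I',\dots,I')\le\varepsilon_jN.$$
This holds for $j=0$. At step $j$, let $g$ be the degree vector in slot $j$ defined by the indicators of $K_1,\dots,K_{j-1}$ in the earlier slots and of $I'$ in the later slots. Then $g\ge0$ and $\sum_{v\in I'}g_v\le\varepsilon_{j-1}N$. Choose $\hat g^j$ within $\varepsilon N$ of $g$. Now
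$$\sum_{v\in K_j}g_v\le\varepsilon_jN/2+\varepsilon N\le\varepsilon_jN,$$
which continues the induction. Moreover,
$$\frac{\varepsilon_j}2|I'\setminus K_j|\le\sum_{v\in I'\setminus K_j}\hat g^j_v\le(\varepsilon_{j-1}+\varepsilon)N\le2\varepsilon_{j-1}N.$$
So $|I'\setminus K_j|\le\zeta N$ for every $j$. Both conclusions follow. ∎

*Proof of Theorem 1.3.* Scale the weights so that $W=2n$, and hence $\bar w=1$. Let $\deg v$ be the weighted degree of a literal $v$. Replace $v$ by $c_v=\max\{1,\lceil\deg v\rceil\}$ clones. Add a padding symbol $*$ with $c_*=2n$ clones. The total number $N$ of clones satisfies $2n\le N\le(2k+4)n\le3kn$.

*The arrays.* If $k$ is even, put all edges in one group, with $s=k$. If $k$ is odd, use one group with $s=k$ for the edges of size $k$, and another with $s=k-1$ for the rest. Each group defines an $s$-array, as follows. Order the literals of each edge, pad with $*$ to length $s$, and distribute the weight of the edge evenly over all corresponding tuples of clones.

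These arrays are $\tau$-flat. Indeed, prescribe $j\le\lfloor k/2\rfloor$ slots, of which $i$ hold clones of literals. The marginal is at most
$$W(2n)^{-j}\ \ (i=0),\qquad\frac{\deg v}{c_v}(2n)^{1-j}\ \ (i=1),\qquad\Delta_i(2n)^{i-j}\ \ (i\ge2),$$
where $v$ is the literal concerned. Each bound is at most $\tau^{j-1}$, because $\tau\ge1/(2n)$. This suffices when $s$ is even. When $s=k$ is odd there is no padding, so in addition $D_{\lfloor k/2\rfloor}\le\Delta_{\lfloor k/2\rfloor}\le\tau^{k/2-1}$.

*The family.* Apply Lemma 4.5 to each array with $\zeta=\gamma\delta/(12k^22^k)$. For every choice of one set from each list, do the following.

1. Let $K'$ be the intersection of the chosen sets.
2. Let $K_0$ consist of the elements of $V\cup\{*\}$ that have at least half of their clones in $K'$.
3. Form $K$ from $K_0\cap V$ by adding, for each variable with no literal in $K_0$, its literal of smaller degree.
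4. Put $K$ in $\mathcal K$ if $w(K)\le\delta W$.

All members of $\mathcal K$ are $\delta$-admissible. For large $A=A(k)$, the size and time bounds hold, and $(\gamma\delta)^A\le(\zeta/4)^{k+1}$.

*Covering.* Let $I$ be $(\gamma\delta)^A$-admissible, and let $I'$ consist of all clones of $I\cup\{*\}$. Each array has $t(I')\le w(I)\le(\gamma\delta)^AN$. By Lemma 4.5, some choice gives $|I'\setminus K'|\le2k\zeta N$, and $t(K')\le\zeta N$ for each array. Consequently
$$\sum_{v\in(I\cup\{*\})\setminus K_0}c_v\le2|I'\setminus K'|\le12k^2\zeta n\le\gamma\delta n.\tag{8}$$
In particular, $*\in K_0$ and $|I\setminus K|\le\gamma n$.

Every edge inside $K_0$ places at least a $2^{-k}$ fraction of its weight on tuples inside $K'$. Hence $w(K_0\cap V)\le2^k\cdot2\zeta N\le\delta n$. Every variable treated in step 3 has a literal in $I\setminus K_0$. So by (8), the added literals have total degree at most $\gamma\delta n$. It follows that $w(K)\le2\delta n=\delta W$, and $K\in\mathcal K$. ∎

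## 5 Conclusion and Future Directions

For $k\ge3$, a spread formula may need many exact containers, but they can be chosen close to a much smaller family of cores. Two questions remain.

**The exponent for $k\ge5$.** For $\lambda\ge2k$ and small fixed $\gamma$, the best exponent of $p$ for cores lies between $2k/(k-2)$ and $k$. We have not determined it.

**The dependence on $\gamma$.** Our bound on $\log|\mathcal K|$ is polynomial in $1/\gamma$, with a degree that we have not optimized. Is the lower bound of Theorem 1.4 tight, up to logarithms, for all $\gamma$ when $k=3$?

## Appendix

*Proof of Theorem 1.4.* Take $c\le(16k)^{-2}$, and set
$$\rho=\max\Bigl\{16k\gamma,\Bigl(\frac{p^k}{16k}\Bigr)^{1/(k-1)}\Bigr\},\qquad d=\Bigl\lfloor\frac{\rho^{1-k}}{16k}\Bigr\rfloor,\qquad b=\Bigl\lceil\frac{p^{-k}}d\Bigr\rceil.$$
Then $1\le d\le p^{-k}$ and $p^{-k}\le db\le2p^{-k}$.

Take arbitrarily many disjoint copies of the grid $[k]^d$, with the axis-parallel lines as edges. This base hypergraph is $k$-uniform and $d$-regular, and its pair codegrees are at most $1$. Let $n_0$ be its number of vertices. Replace each vertex by $b$ variables, so that $n=bn_0$. For each line and each choice of one variable from every vertex on it, add a clause forbidding all $k$ chosen variables from being true.

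Positive literals have degree $db^{k-1}$ in $\mathcal H_\varphi$, and negative literals are isolated. So
$$\bar w=\frac{p^kdb^{k-1}}{2k}\ge\frac1{2k}\ge p,\qquad\Delta_1=2k\bar w,\qquad\Delta_2=\frac{2k\bar w}{db}\le2kp^k\bar w.$$
Thus $\varphi$ is a $(2k,p)_k$-structure. Every line contains a point whose coordinate sum is divisible by $k$. Setting the variables at these points to false satisfies $\varphi$, which proves (2).

For (1), let $U$ contain each base vertex independently with probability $\rho$. Let $U'$ be the union of the lines inside $U$. Then $\mathbb E|U'|\le n_0d\rho^k\le\rho n_0/(16k)$. So $|U'|\le\rho n_0/(8k)$ with probability at least $1/2$. Let $\alpha$ be the satisfying assignment whose true variables are those at the vertices of $U\setminus U'$.

Fix $X\in\mathcal F$. Since $w(X)\le W/2$, it omits at least $n/(2k)$ positive literals. Let $u_i$ be the fraction of positive literals at base vertex $i$ that $X$ omits, so $\sum_iu_i\ge n_0/(2k)$. If $|U'|\le\rho n_0/(8k)$ and $|I_\alpha\setminus X|\le\gamma n$, then
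$$\sum_{i\in U}u_i\le\gamma n_0+|U'|\le\frac{\rho n_0}{4k}.$$
The left side has mean at least $\rho n_0/(2k)$. By the Chernoff bound, this inequality holds with probability at most $\exp(-\rho n_0/(16k))$. Therefore $|\mathcal F|\ge\frac12\exp(\rho n_0/(16k))$. Finally,
$$\rho n_0\ge\frac{\rho dp^kn}2\ge\frac{\rho^{2-k}p^kn}{64k}.$$
Substituting the value of $\rho$ proves (1) for small $c$ and large $n$. ∎

*Proof of Lemma 2.3.* Move every eigenvalue of $G_v$ to the nearest point of $[-1,1]$. Since $g_v\in[-1,1]$, this does not increase $\|G_v\Psi-g_v\Psi\|$. We may therefore assume $\|G_v\|\le1$. Put $b_v=\langle\Psi,G_v\Psi\rangle$. By Cauchy–Schwarz, $\|b-g\|_1\le3\varepsilon N$.

For $z\in\mathbb Z^N$ define
$$E_z=\frac\varepsilon2\sum_vz_vG_v,\qquad b(z)_v=\frac{\operatorname{tr}(G_v\exp E_z)}{\operatorname{tr}\exp E_z},\qquad\Phi(z)=\ln\operatorname{tr}\exp E_z-\langle\Psi,E_z\Psi\rangle.$$
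Then $\Phi\ge0$ and $\Phi(0)=\ln d$. The Golden–Thompson inequality states that $\operatorname{tr}\exp(E+E')\le\operatorname{tr}(\exp E\exp E')$ for symmetric $E,E'$. Together with $\exp(x)\le1+x+x^2$ on $[-1,1]$, it shows that changing $z_v$ by $\pm1$ increases $\Phi$ by at most
$$\pm\frac\varepsilon2\bigl(b(z)_v-b_v\bigr)+\frac{\varepsilon^2}4.$$
If $|b(z)_v-b_v|>\varepsilon$, one of these two moves decreases $\Phi$ by more than $\varepsilon^2/4$. Starting from $0$, we therefore reach some $z$ with $\|z\|_1\le T$ and $\|b(z)-b\|_\infty\le\varepsilon$.

List $b(z)$ for all $z$ with $\|z\|_1\le T$, computing each coordinate to within $\varepsilon$. There are at most $\binom{2N+T}T$ such $z$, and the total error is at most $5\varepsilon N$. Since $\|E_z\|\le T$, numerical diagonalization of symmetric matrices gives the required precision in polynomial time. ∎
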